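# Spurious Regimes in Four-Regime Segmented Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a four-regime regression is fitted to data from one linear model, its two boundaries have nothing to estimate. We determine how much they reduce the residual sum of squares. The $T$ covariate vectors are i.i.d. with a density bounded above and below on a cube. The errors are i.i.d. and independent of the covariates, with variance $\sigma^2$ and sub-Gaussian variance proxy $\tau^2\le\infty$. The regression coefficients are unconstrained, and the boundary coefficients range over at least a fixed box.

If the boundaries share $s\ge1$ variables, including the one used for normalization, the reduction is asymptotically $2s\tau^2\log T$. If they share none and use $d$ variables in all, it is $2\max\{d\sigma^2,(d-1)\tau^2\}\log\log T$. In the second case, the BIC consistently selects the linear model if and only if $x^{2d-2}\mathbb P(|\varepsilon|>x)\to0$. In the first case, with regularly varying tails of index above two, unrestricted boundaries and at least $s$ regressors, the reduction is asymptotically the sum of the $s$ largest squared errors. For errors with four moments we also find a minimum regime size that repairs the BIC under the linear model.

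## 1. Introduction

Segmented regression divides the covariate space into regimes and fits a linear model in each. Classical threshold models divide it along one variable. Lee et al. [11] and Yu and Fan [18] allowed an oblique hyperplane, and Yan and Chen [16] allowed two hyperplanes that may cross and may have variables in common. To choose the number of regimes, Yan and Chen fit four, merge them one at a time, and charge a penalty $\lambda_T$ per regime. Their Theorem 6.2 asserts consistency whenever $\lambda_T\to\infty$ and $\lambda_T/T\to0$.

Such a rule works only if the penalty outgrows what the boundaries can extract from noise. For thresholds in one variable this gain is well understood. One threshold gains $2\sigma^2\log\log T$, by the theorem of Darling and Erdős [6]. Two thresholds can enclose a short interval. The best interval gains $2\tau^2\log T$ by a theorem of Shao [14], and its limit laws are given in [10] for light tails and in [13] for heavy tails. Penalties for scalar thresholds were studied in [17] and [12].

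In several dimensions, scans of Gaussian noise on a lattice have constants that count distinguishable regions [2, 9]. Standardized empirical processes obey iterated logarithm laws whose constants depend on the dimension [1]. These results do not cover two oblique boundaries in a random design with general errors. Nor do they answer a question raised by the model of [16]: *how does the gain of two unneeded boundaries depend on the variables they have in common?*

We answer it when the true model is linear, the design is i.i.d. with a density bounded above and below on a cube, and the errors are i.i.d. and independent of the design. Section 2 states the assumptions. There are three main contributions.

1. We find the exact first-order growth of the gain for every error law with finite variance, with an infinite constant when the errors are not sub-Gaussian. With shared variables, only their number $s$ matters. With none, the gain is exponentially smaller and has a phase transition at $\tau^2/\sigma^2=d/(d-1)$, which has no counterpart for a single scalar threshold.
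2. We give a necessary and sufficient tail condition for the selection rule to recognize the linear model. For the BIC without shared variables, each additional splitting variable costs two moments.
3. With shared variables and four moments, we find the exact gain when nonempty regimes must contain $T^b$ observations, $1/2<b<1$.

The main tool is a covering of the four regimes simultaneously by sets of comparable volume. It builds on the cap coverings of Bárány and Larman [3] and on Alexander's localization of empirical processes [1]. The new point is that the covering has exponent $s$, however many other variables the boundaries use.

Section 2 sets up the model. Section 3 gives the asymptotic properties of the gain, Section 4 treats model selection, and Section 5 discusses what remains open. All proofs are in the supplementary material that follows.

## 2. Model setup

Write $|E|$ for the volume of a set $E$, and $Q=[0,1]^m$. The data follow the global linear model
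$$Y_t=X_t^\top\beta_0+\varepsilon_t,\qquad t=1,\dots,T.\tag{2.1}$$
All covariates are taken from a vector $W_t\in Q$. The regressor $X_t\in\mathbb R^p$ consists of the constant 1 and $p-1\ge0$ distinct coordinates of $W_t$. For $i=1,2$, the splitting vector $Z_{i,t}$ consists of $m_i\ge1$ distinct coordinates of $W_t$, followed by the constant 1. Put
$$d=m_1+m_2,\qquad s=\text{the number of coordinates of }W_t\text{ used by both }Z_{1,t}\text{ and }Z_{2,t}.$$

For $\gamma=(\gamma_1,\gamma_2)\in\Gamma_1\times\Gamma_2$, the signs of $Z_1^\top\gamma_1$ and $Z_2^\top\gamma_2$ divide $Q$ into the regimes $R_1(\gamma),\dots,R_4(\gamma)$, with zero counted as negative. Let $S_T(1)$ be the residual sum of squares of the linear fit, and let
$$S_T(4)=\min_{\gamma}\ \min_{\beta_1,\dots,\beta_4\in\mathbb R^p}\ \sum_{t=1}^T\Big\{Y_t-\sum_{k=1}^4X_t^\top\beta_k\,1\{W_t\in R_k(\gamma)\}\Big\}^2 .$$
The *spurious gain* is $\Delta_T=S_T(1)-S_T(4)$.

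**Assumption 1 (design).** The $W_t$ are i.i.d., with a density between $1/c_0$ and $c_0$ on $Q$.

**Assumption 2 (errors).** The $\varepsilon_t$ are i.i.d. and independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 3 (boundaries).** For $i=1,2$, we have $\{1\}\times[-1,1]^{m_i}\subset\Gamma_i\subset\{1\}\times\mathbb R^{m_i}$. If $s\ge1$, then $Z_1$ and $Z_2$ begin with the same variable.

Assumption 1 allows dependent coordinates, and the regressors may be splitting variables. Assumption 3 uses the normalization of [16] and allows compact $\Gamma_i$. Its last sentence ensures that the normalization does not prevent the two hyperplanes from being parallel.

The variance proxy of the errors is
$$\tau^2=\sup_{\theta\ne0}\frac{2\log\mathbb E e^{\theta\varepsilon}}{\theta^2}\in[\sigma^2,\infty].$$
It equals $\sigma^2$ for normal or uniform errors, exceeds $\sigma^2$ when the third moment is nonzero, and is infinite for Laplace or Student errors.

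## 3. Asymptotic properties of the spurious gain

### 3.1. Rates of growth

**Theorem 3.1.** *Under Assumptions 1–3, as $T\to\infty$,*
$$\frac{\Delta_T}{\log T}\xrightarrow{p}2s\tau^2\quad\text{if }s\ge1,\qquad\qquad \frac{\Delta_T}{\log\log T}\xrightarrow{p}2\max\{d\sigma^2,(d-1)\tau^2\}\quad\text{if }s=0.$$
*When $\tau=\infty$, the ratios diverge in probability.*

With shared variables, the boundaries can run side by side and enclose a thin slab. There are about $T^s$ essentially different slabs holding a few observations each.

Without shared variables, a small regime is confined near the boundary of the cube. There are about $(\log T)^d$ essentially different regimes. Most are large enough for a normal approximation, which gives the term $d\sigma^2$. About $(\log T)^{d-1}$ are small enough for large deviations to matter, which gives $(d-1)\tau^2$. Thus the limit depends on the errors only through their variance precisely when $\tau^2/\sigma^2\le d/(d-1)$. Every skewed error law violates this once $d$ is large enough.

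### 3.2. Heavy-tailed errors

With heavy tails, what matters is how many observations can be placed alone in a regime. The relevant order is
$$N_T=T\quad\text{if }s\ge1,\qquad\qquad N_T=(\log T)^{d-1}\quad\text{if }s=0.$$

**Theorem 3.2.** *Suppose Assumptions 1–3 hold, and let $q\ge2$. Then $\Delta_T=o_p(N_T^{2/q})$ if and only if*
$$x^q\,\mathbb P(|\varepsilon|>x)\to0\qquad\text{as }x\to\infty.\tag{3.1}$$
*If (3.1) fails, then $\limsup_T\mathbb P(\Delta_T>AN_T^{2/q})>0$ for every constant $A$.*

The next result gives $s$ a concrete meaning: it is the number of outliers that the boundaries can remove. Let $\varepsilon_{(1)}^2\ge\varepsilon_{(2)}^2\ge\cdots$ be the ordered squared errors.

**Theorem 3.3.** *Suppose Assumptions 1–3 hold with $\Gamma_i=\{1\}\times\mathbb R^{m_i}$ and $1\le s\le p$. Let $\mathbb P(|\varepsilon|>x)$ be regularly varying with index $-\alpha$, where $\alpha>2$, and let $T\,\mathbb P(|\varepsilon|>a_T)\to1$. Then*
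$$\Delta_T=\sum_{j=1}^s\varepsilon_{(j)}^2+o_p(a_T^2),\qquad\qquad \frac{\Delta_T}{a_T^2}\xrightarrow{d}\sum_{j=1}^s(e_1+\dots+e_j)^{-2/\alpha},$$
*where the $e_j$ are independent unit exponential variables.*

**Remark 3.1.** Deleting the second block of variables from the proofs shows that the case $s=0$ of Theorems 3.1 and 3.2 also holds for a single hyperplane in $d\ge2$ variables. To first order, two boundaries with disjoint variables therefore gain as much as one boundary that uses them all.

## 4. Model selection

### 4.1. The size of the penalty

The criterion of [16] is
$$\widehat K=\operatorname*{arg\,min}_{1\le K\le4}\Big\{\log\frac{S_T(K)}T+\frac{\lambda_T}TK\Big\},$$
and $\lambda_T=\log T$ is called the BIC there. In their *backward rule*, $S_T(3)$ and $S_T(2)$ are obtained from the four-regime fit by successively making the cheapest merger of adjacent regimes. We also consider the *exhaustive rule*, in which $S_T(K)$ is minimized over all $\gamma$ and all mergers of adjacent regimes into $K$. We call a rule consistent under (2.1) if $\mathbb P(\widehat K=1)\to1$.

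**Theorem 4.1.** *Suppose Assumptions 1–3 hold, and let $c>0$.*

*(i) Let $\lambda_T=c\log T$ if $s\ge1$ and $\lambda_T=c\log\log T$ if $s=0$. Let $c^*$ be the corresponding limit in Theorem 3.1 divided by $\sigma^2$. If $c>c^*$, both rules are consistent under (2.1). On the other hand, $\mathbb P(\widehat K=1)\to0$ for the exhaustive rule if $c<c^*$, and for the backward rule if $c<c^*/3$.*

*(ii) Let $\lambda_T=cN_T^{2/q}$, where $q\ge2$ if $s=0$ and $q>2$ if $s\ge1$. Each rule is consistent under (2.1) if and only if (3.1) holds.*

**Corollary 4.1.** *Suppose Assumptions 1–3 hold, and let $\lambda_T=\log T$. If $s=0$, each rule is consistent under (2.1) if and only if $x^{2d-2}\,\mathbb P(|\varepsilon|>x)\to0$. If $s\ge2$, then $\mathbb P(\widehat K=1)\to0$ for both rules and every error law.*

For example, take two separate variables in each boundary. With Student errors, the BIC is then consistent under (2.1) exactly when there are more than six degrees of freedom. With a shared variable and four moments, $\lambda_T=\sqrt T$ suffices, and no smaller power of $T$ works for all such errors.

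**Remark 4.1.** Theorem 6.2 of [16] is stated under Assumptions S2–S4 of its supplement, which we have not consulted. Its main text places no lower bound on the size of a regime. Theorem 4.1 shows that the asserted consistency cannot hold under conditions that admit the present model.

The compact coefficient space used in [16] does not restore it. If $\beta_0$ is an interior point and $\mathbb E\varepsilon^4<\infty$, the regimes of Lemma B.5(i) achieve their gain by shifting the intercept by $o(1)$. The gain therefore remains at least $(1-o_p(1))s\sigma^2\log T$ when $s\ge1$, and $(2-o_p(1))d\sigma^2\log\log T$ when $s=0$.

### 4.2. A minimum regime size

Let $\Delta_T^{(b)}$ be the gain when $\gamma$ is restricted so that each regime contains either no observations or at least $T^b$. Empty regimes are allowed so that parallel boundaries remain in the model.

**Theorem 4.2.** *Suppose Assumptions 1–3 hold with $s\ge1$ and $\mathbb E\varepsilon^4<\infty$. For $1/2<b<1$,*
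$$\Delta_T^{(b)}/\log T\xrightarrow{p}2s(1-b)\sigma^2 .$$
*With this restriction and $\lambda_T=\log T$, both rules are consistent under (2.1) if $b>1-1/(2s)$. The exhaustive rule has $\mathbb P(\widehat K=1)\to0$ if $1/2<b<1-1/(2s)$.*

The restriction removes the dependence on $\tau$, but it must become more severe as more variables are shared.

## 5. Discussion

We have treated the true model in which both boundaries are superfluous. Our necessary conditions therefore apply to any penalty intended for the whole class of segmented models, while our sufficient conditions are proved only under (2.1). The case of one true and one superfluous boundary remains open.

For the backward rule, Theorem 4.1(i) determines the critical constant only within a factor of three. Closing this gap requires knowing how the gain is divided among the fitted regimes. The criteria in Theorem 4.1(ii) have no such gap.

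The counts behind our results use the shape of the cube, and should change for curved or unbounded supports. Temporal dependence and three or more boundaries are further natural extensions.

## Supplementary material

Throughout, $C$ and $c$ are positive constants independent of $T$, and "w.h.p." means with probability tending to one. A *regime* is any set $R_k(\gamma)$. For $E\subset Q$, let $\nu(E)$ be the number of observations in $E$, and let $n(E)=\mathbb E\nu(E)\asymp T|E|$.

Let $V(R)=\{(X_t^\top\beta\,1\{W_t\in R\})_{t\le T}:\beta\in\mathbb R^p\}$, and let $V(\gamma)$ be the orthogonal sum of the four spaces $V(R_k(\gamma))$. Write $G(R)$ and $G(\gamma)$ for the squared lengths of the projections of $\varepsilon=(\varepsilon_t)$ on these spaces. Put $G_T^*=\max_RG(R)$, the maximum being over all regimes. Then
$$\Delta_T=\max_\gamma G(\gamma)-G(Q),\qquad G(Q)=O_p(1),\qquad G_T^*\le\max_\gamma G(\gamma)\le4G_T^*.$$
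Since $X_t$ contains a constant,
$$\frac1{\nu(R)}\Big(\sum_{W_t\in R}\varepsilon_t\Big)^2\le G(R)\le\sum_{W_t\in R}\varepsilon_t^2 .$$

### A. Geometry of the regimes

A *$\delta$-cover* is a deterministic list of quadruples $(E_1,\dots,E_4)$ of subsets of $Q$, called envelopes, such that every $\gamma$ has a quadruple with
$$R_k(\gamma)\subset E_k,\qquad |E_k|\le D\max\{|R_k(\gamma)|,\delta\},\qquad k=1,\dots,4.$$
Here $D$ is a large constant depending only on $m$. A regime $R$ *fills* $E$ if $R\subset E$ and $|R|\ge|E|/D$. In a $\delta$-cover, an envelope of volume greater than $D\delta$ is filled by its regime.

If an affine function $g$ has a coefficient of modulus at least one, possibly its intercept, then
$$|\{w\in Q:|g(w)|\le x\}|\le Cx\qquad(x>0).\tag{A.1}$$
Indeed, either some slope has modulus at least $1/(2m)$, or $|g|\ge1/2$ on $Q$.

A *cap* of a polytope is its intersection with a closed half-space.

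**Lemma A.1.** *(i) A cap of $[0,1]^k$ lies in a box, based at a vertex, whose volume is at most $k!$ times that of the cap.*

*(ii) Let $F\subset Q$ be a polytope with a bounded number of facets, and let $0<\delta<1/2$. There are at most $C\log^C(1/\delta)$ sets such that every cap $F'$ of $F$ lies in one of volume at most $C(|F'|+\delta)$.*

*Proof.* For a cube or a simplex, place the origin at a vertex minimizing the affine function that defines the cap, and use the edges there as unit coordinate vectors. A nonempty cap has the form $\{\sum_j b_jx_j\le a\}$ with $a,b_j\ge0$. Put $h_j=\min(1,a/b_j)$, with $h_j=1$ if $b_j=0$. The cap lies in $\prod_j[0,h_j]$ and contains the simplex spanned by the edges of this box at the origin. This proves (i).

For (ii), triangulate $F$ into boundedly many simplices. In each, round $\max(h_j,\delta)$ up to a power of two, and intersect the resulting box with the simplex. Take the union over the simplices that meet the cap. If $|F|=0$, use $F$ itself. ∎

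For $s=0$, a *dyadic box* is a product of intervals $[0,2^{-i}]$ or $[1-2^{-i},1]$ in the $d$ splitting coordinates, and $[0,1]$ in the others. At most $2^d(j+1)^{d-1}$ dyadic boxes have volume $2^{-j}$.

**Lemma A.2.** *Let $s=0$.*

*(i) Every regime $R$ lies in a dyadic box $E$ with $1/T\le|E|\le D\max(|R|,1/T)$.*

*(ii) There is a $T^{-2}$-cover whose quadruples are, in some order, $(Q,B_1,B_2,B_1\cap B_2)$. Here $B_i$ is a dyadic box that constrains only the variables of $Z_i$, and $|B_i|\ge T^{-2}$.*

*Proof.* Up to its boundary, a regime is a product of two caps in disjoint sets of coordinates. Apply Lemma A.1(i) to each cap, round the sides up to powers of two, and enlarge the box if it is below the required volume. For (ii), do this for the smaller side of each hyperplane, and use the whole cube for the larger side. ∎

**Lemma A.3.** *If $s\ge1$ and $0<\delta<1/2$, there is a $\delta$-cover with at most $C\delta^{-s}\log^C(1/\delta)$ quadruples.*

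*Proof.* Let $\ell_1,\ell_2$ be the affine functions defining the boundaries. Write $\ell_1=g+\sum_ja_jz_j$, where $g$ is affine in the shared variables and the $z_j$ are the variables of $Z_1$ not in $Z_2$. Let $F$ denote either of the sets $Q\cap\{\pm\ell_2\ge0\}$. Membership of $F$ does not depend on $z$.

We construct a list of $C\delta^{-s}\log^C(1/\delta)$ pairs $(H^-,H^+)$, each member being a half-space, the whole space or empty. For every $\gamma$, some pair will satisfy $H^\pm\supset Q\cap\{\pm\ell_1\ge0\}$ and
$$|F\cap H^\pm|\le C\big(|F\cap\{\pm\ell_1\ge0\}|+\delta\big)\quad\text{whenever }F\cap\{\pm\ell_1\ge0\}\ne\emptyset.\tag{A.2}$$
This suffices. The set $F\cap H^\pm$ is a cap of the fixed polytope $Q\cap H^\pm$, so Lemma A.1(ii) supplies the envelopes at a further polylogarithmic cost. Empty regimes receive the empty envelope.

The case in which $H=Q\cap\{\ell_1=0\}$ is empty is trivial. Otherwise, by convexity, $H$ has a point that lies in every $F$ meeting $H$. Varying $z$ from this point, $\ell_1$ sweeps an interval of length $\bar a=\sum_j|a_j|$ that contains zero. After changing the sign of $\ell_1$ if necessary,
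$$\max_F\ell_1\ge\bar a/2\quad\text{for every }F\text{ that meets }H.\tag{A.3}$$
Reflect the $z_j$ so that all $a_j\ge0$. These choices multiply the length of the list by a constant.

If $g\not\equiv0$, rescale $\ell_1$ so that the largest modulus of a coefficient of $g$, intercept included, is one. Suppose that some $a_j>1/\delta$, or that $g\equiv0$ and $a_j>0$. Then $H^-=\{z_j\le(s+1)\delta\}$ and $H^+=\mathbb R^m$ satisfy (A.2).

In the remaining case, the coefficients of $g$ lie on the $s$-dimensional surface of a cube. Choose $\tilde g$ from a net of size $C\delta^{-s}$ with $\sup_Q|g-\tilde g|\le\delta$. Choose $\tilde a_j\in\{0,\delta,2\delta,4\delta,\dots\}$ with $\tilde a_j\le a_j\le2\tilde a_j+\delta$, which leaves $C\log(1/\delta)$ possibilities for each $j$. Define
$$\ell^-=\tilde g-\delta+\sum_j\tilde a_jz_j,\qquad \ell^+=\tilde g+\delta+\sum_j(2\tilde a_j+\delta)z_j,\qquad H^\pm=\{\pm\ell^\pm\ge0\}.$$
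With $\ell'=g+\frac12\sum_ja_jz_j$, we have on $Q$
$$\ell'-C\delta\le\ell^-\le\ell_1\le\ell^+\le\ell_1+\bar a+C\delta .$$

The map $z\mapsto z/2$ sends $F\cap\{\ell'\le0\}$ into $F\cap\{\ell_1\le0\}$. Together with (A.1) for $\ell'$, this proves (A.2) for $H^-$.

For $H^+$ we may assume that $F$ meets $H$, since otherwise $F\cap\{\ell_1\ge0\}$ is $F$ or empty. Let $\mu=\max_F\ell_1$. If $\mu\ge\delta$, contract toward a maximizer with ratio $\mu/(\mu+\bar a+C\delta)$. This sends $F\cap H^+$ into $F\cap\{\ell_1\ge0\}$, and the ratio is bounded below by (A.3). If $\mu<\delta$, then (A.3) gives $F\cap H^+\subset\{|\ell_1|\le C\delta\}$, and (A.1) applies. ∎

Define the *overlap* of regimes $R^1,\dots,R^M$ as
$$\rho=\max_{i\ne j}\frac{n(R^i\cap R^j)}{\sqrt{n(R^i)\,n(R^j)}}.$$

**Lemma A.4.** *The following hold for large $T$.*

*(i) Let $s\ge1$, $\zeta>0$ and $1\le n\le T^{1-2\zeta}$. There are $M\asymp(T^{1-\zeta}/n)^s$ regimes with $n(R^i)=n$ and $\rho\le CT^{-\zeta}$. In each corresponding partition, the other regimes are empty or have volume at least $c$.*

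*(ii) Let $s=0$. There are $(\log T)^{d+o(1)}$ regimes with $n(R^i)\ge cT^{2/3}$ and $\rho\le C/\log T$. For $1\le n\le\log T$, there are also $(\log T)^{d-1+o(1)}$ regimes with $n(R^i)=n$ and $\rho\le C/\log T$.*

*(iii) With probability at least $c$, at least $cN_T$ observations are each alone in some regime.*

*Proof.* (i) Let $w_1,\dots,w_s$ be the shared variables, with $w_1$ the first. For $a\in[1/(4s),1/(2s)]^s$, put $g_a=a_1+\sum_{j=2}^sa_jw_j$. The slab $\{0<w_1-g_a\le h_a\}$ is a regime by Assumption 3. Choose $h_a\le c_0n/T$ so that its expected count is $n$. Let $a$ run over a grid of mesh $T^\zeta n/T$. On the intersection of two slabs, $|g_a-g_{a'}|\le c_0n/T$. Since $g_a-g_{a'}$ does not involve $w_1$, (A.1) bounds the volume of the intersection by $Ch_aT^{-\zeta}$.

(ii) Number the splitting variables $w_1,\dots,w_d$, block by block. Let $y\in[0,\infty)^d$ be such that the first entry of each block is largest in that block. Then
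$$C_y=\Big\{w\in Q:\ \sum_{j\le m_1}e^{y_j}w_j\le1,\ \sum_{m_1<j\le d}e^{y_j}w_j\le1\Big\}$$
is a regime of volume $e^{-\sum_jy_j}/(m_1!\,m_2!)$. Comparing bounding boxes gives
$$|C_y\cap C_{y'}|\le Ce^{-\|y-y'\|_1/2}\sqrt{|C_y|\,|C_{y'}|}.$$
For the first family, let the $y_j$ be multiples of $2\log\log T$ in $[0,(\log T)/(3d)]$. The ordering constraint retains a fixed fraction of these vectors. For the second, choose $y_2,\dots,y_d$ in the same way, and choose $y_1$ by continuity so that $n(C_y)=n$. Then $y_1$ is automatically the largest entry.

(iii) If $s\ge1$, take the $T$ slabs $\{(j-1)/T<w_1\le j/T\}$, and call each slab its own core. If $s=0$, take the $C_y$ with integers $y_2,\dots,y_d\in[0,(\log T)/(3d)]$, ordered as above, and with $\sum_jy_j=\log T$. The core of $C_y$ is $\prod_j(e^{-y_j-1}/d,\ e^{-y_j}/d]$.

In both cases there are $M\asymp N_T$ regimes with disjoint cores, and all regimes and cores have volume of order $1/T$. With probability at least $c$, a given regime contains exactly one observation, which lies in its core. The number of such regimes is at most $M$ and has mean at least $cM$. It is therefore at least $cM/2$ with probability at least $c/2$. ∎

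### B. Probability bounds

The functions $g1_R$, with $g$ affine and $R$ a regime, form a VC-subgraph class. By [15, Theorem 2.6.7], there is a constant $v$ with the following property.

**(E)** Under any probability measure, the members of this class that are bounded by one can be covered by $(C/h)^v$ balls of $L_2$-radius $h$, for $0<h\le1$.

**Lemma B.1.** *For each deterministic $E\subset Q$ with $|E|>0$, there is an event $\Omega(E)$, determined by the design, with $\mathbb P(\Omega(E)^c)\le Ce^{-cn(E)}$. On this event $\nu(E)\le2n(E)$, and*
$$\|u\|_\infty\le Cn(E)^{-1/2}\|u\|$$
*for every regime $R$ filling $E$ and every $u\in V(R)$.*

*Proof.* Let $g$ be affine and $\mu=\sup_R|g|$. Contracting the convex set $\bar R$ by the factor $1/4$ toward a maximizer of $|g|$ shows that $R'=R\cap\{|g|\ge\mu/2\}$ has volume at least $4^{-m}|R|$. Hence $\mathbb P(W\in R'\mid W\in E)\ge c$.

The sets $R'$ belong to a fixed VC class. Apply Chernoff's bound to $\nu(E)$, and then the Vapnik–Chervonenkis inequality to the observations in $E$. With the stated probability, $\nu(E)\le2n(E)$ and every $R'$ contains at least $cn(E)$ observations. The vector $u$ defined by $g1_R$ then has $\|u\|^2\ge cn(E)\mu^2$ and $\|u\|_\infty\le\mu$. ∎

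**Lemma B.2.** *Suppose $\tau<\infty$. If a set $\Gamma'$ of boundary parameters has a $1/T$-cover with at most $L=L_T\to\infty$ quadruples, then*
$$\sup_{\gamma\in\Gamma'}G(\gamma)\le(2+o_p(1))\,\tau^2\log L .$$

*Proof.* Call an envelope large if $n(E)\ge\log^2L$, and small otherwise. W.h.p., $\Omega(E)$ holds for all large envelopes, and all small ones have $\nu(E)\le2\log^2L$. Condition on such a design.

Large envelopes are filled by their regimes, and $\|u\|_\infty\le\|u\|$ always holds. So for envelopes of either kind, every $u\in V(R)$ with $\|u\|\le1$ satisfies $\sqrt{\nu(E)}\,\|u\|_\infty\le C\log L$. A unit vector of $V(\gamma)$ is a sum of four such vectors. By (E), the set $\mathcal U$ of all unit vectors in the spaces $V(\gamma)$, $\gamma\in\Gamma'$, has Euclidean covering numbers at most $L(Ch^{-1}\log L)^{4v}$.

Take a net in $\mathcal U$ of radius $h=1/\log L$ and size $L^{1+o(1)}$. Each unit vector satisfies $\mathbb P(|\langle u,\varepsilon\rangle|>x)\le2e^{-x^2/(2\tau^2)}$, so a union bound gives the assertion on the net. By Dudley's inequality, the expected largest approximation error is at most
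$$C\tau\int_0^h\sqrt{\log L+4v\log(Cx^{-1}\log L)}\,dx\to0.\qquad∎$$

**Lemma B.3.** *Consider at most four sets $E_k$ with $n(E_k)\ge n$, and a design for which every $\Omega(E_k)$ holds. Let $\mathcal U$ consist of the vectors $\sum_ku_k$ of norm at most one, where $u_k\in V(R_k)$ and the $R_k$ are disjoint regimes filling the $E_k$. Let the $\xi_t$ be i.i.d., centered and independent of the design, with variance at most $\sigma^2$. For $r>2$, $\eta>0$ and $x>0$, conditionally on the design,*
$$\mathbb P\Big(\sup_{u\in\mathcal U}|\langle u,\xi\rangle|\ge C\sigma+x\Big)\le e^{-x^2/((2+\eta)\sigma^2)}+C_{r,\eta}\,n^{1-r/2}x^{-r}\,\mathbb E|\xi_1|^r .$$

*Proof.* We use the inequality of Einmahl and Li [8, Theorem 4 of the arXiv version]. For independent centered $U_t$ in a separable Banach space,
$$\mathbb P\Big(\Big\|\sum_tU_t\Big\|\ge2\,\mathbb E\Big\|\sum_tU_t\Big\|+x\Big)\le e^{-x^2/((2+\eta)\Lambda)}+C_{r,\eta}\,x^{-r}\sum_t\mathbb E\|U_t\|^r,$$
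where $\Lambda$ is the supremum of $\sum_t\mathbb Ef(U_t)^2$ over the dual unit ball.

Give $\mathbb R^T$ the seminorm $\sup_{u\in\mathcal U}|\langle u,\cdot\rangle|$, and let $U_t$ be $\xi_t$ times the $t$-th coordinate vector. Then $\Lambda\le\sigma^2$. Lemma B.1 gives $\sum_t\sup_{\mathcal U}|u_t|^r\le Cn^{1-r/2}$.

To bound the expectation, treat each $E_k$ separately. Symmetrize, and apply Dudley's inequality and (E) with weights proportional to $\xi_t^21\{W_t\in E_k\}$. This gives the bound
$$Cn(E_k)^{-1/2}\,\mathbb E\Big(\sum_{W_t\in E_k}\xi_t^2\Big)^{1/2}\le C\sigma.\qquad∎$$

**Lemma B.4.** *Suppose that $y=y_T\ge T^a$ for some $a>0$, and that $T\,\mathbb P(|\varepsilon|>y)=O(1)$. Put $\xi_t=\varepsilon_t1\{|\varepsilon_t|\le y\}$. There is a constant $A=A(a,p,d)$ such that, w.h.p., the projection of $\xi$ on every $V(\gamma)$ has length at most $Ay$.*

*Proof.* Given the design, there are at most $CT^{d+2}$ distinct spaces $V(\gamma)$. Choose an orthonormal basis of at most $4p$ vectors in each. For a basis vector $u$, the Cauchy–Schwarz inequality gives $|\mathbb E\langle u,\xi\rangle|\le\sigma\{T\,\mathbb P(|\varepsilon|>y)\}^{1/2}=O(1)$. Bennett's inequality gives
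$$\mathbb P\big(|\langle u,\xi-\mathbb E\xi\rangle|>2A'y\big)\le2\{e\sigma^2/(4A'y^2)\}^{A'}\le T^{-aA'}$$
for large $T$. Take $A'=(d+3)/a$ and apply a union bound. ∎

**Lemma B.5.** *Let $R^1,\dots,R^M$ be deterministic regimes with overlap $\rho$, where $M\to\infty$ and $M\le T^C$.*

*(i) If $\mathbb E\varepsilon^4<\infty$, $\rho\to0$, and all $n(R^i)\ge T^b$ for some $b>1/2$, then $\max_iG(R^i)\ge(2-o_p(1))\sigma^2\log M$.*

*(ii) For every $\kappa\in(0,\tau^2)$ there is a constant $A>0$ with the following property. If all $n(R^i)=n\sim A\log M$ and $\rho\le M^{-a}$ for some $a>0$, then w.h.p. $\max_iG(R^i)\ge2\kappa\log M$.*

*Proof.* (i) Let $u_i$ be the indicator vector of $R^i$, scaled to unit length. Counts in a VC class differ from their means by $O_p(\sqrt T)$ uniformly. Hence $\max_{i\ne j}\langle u_i,u_j\rangle=o_p(1)$, and w.h.p. all $\|u_i\|_\infty\le2T^{-b/2}$.

Truncate the errors at $T^{1/4}$ and center them, obtaining $\xi_t$. W.h.p. the truncation changes no error. The centering changes $\langle u,\varepsilon\rangle$ by $o(1)$ uniformly over unit vectors, and $\operatorname{Var}\xi_t\to\sigma^2$.

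We now use [5, Proposition 2.1]. Consider $T$ independent centered vectors in $\mathbb R^M$ whose coordinates are bounded by $B$ and have average variance one. The largest coordinate of their sum divided by $\sqrt T$ is within Kolmogorov distance $C\{B^2\log^7(MT)/T\}^{1/6}$ of its Gaussian analogue. Apply this, given the design, to the standardized vectors $(\sqrt T\,u_{i,t}\xi_t)_{i\le M}$. Here $B^2/T\le CT^{1/2-b}$, so the distance tends to zero. By Slepian's inequality, the maximum of $M$ standard normal variables with correlations $o(1)$ is at least $(1-o_p(1))\sqrt{2\log M}$.

(ii) Change the sign of $\varepsilon$ if necessary. By monotone convergence, there are $\theta,B>0$ such that $\xi=\min(\varepsilon,B)$ satisfies $\log\mathbb Ee^{\theta\xi}>\kappa\theta^2/2$. Let $I$ be the Cramér rate function of $\xi$. By convex duality, some $x>0$ satisfies
$$I(x)<\theta x-\kappa\theta^2/2\le x^2/(2\kappa).$$
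Choose $A$ with $A>2\kappa/x^2$ and $AI(x)<1$.

W.h.p. the design has the following three properties.

- At least half of the regimes have $|\nu(R^i)-n|\le n^{2/3}$, by Chebyshev's and Markov's inequalities. We keep only these.
- No two regimes share $J$ observations, where $J>3/a$ is a fixed integer. Indeed, $M^2(n\rho)^J\to0$.
- At most $M^{2-a/2}$ pairs share any observation, by Markov's inequality.

Condition on such a design, and let $\mathcal F_i$ be the event $\sum_{W_t\in R^i}\xi_t\ge x\,\nu(R^i)$. Since $x>\mathbb E\xi$, Cramér's theorem for half-lines [7, Corollary 2.2.19] gives $\mathbb P(\mathcal F_i)=M^{-AI(x)+o(1)}$. The expected number of these events that occur is therefore $M^{1-AI(x)+o(1)}\to\infty$.

Regimes with no common observation give independent events. For any other pair, $\mathcal F_j$ forces the sum over $R^j\setminus R^i$ to be at least $x\,\nu(R^j)-JB$. This sum is independent of $\mathcal F_i$, so Chernoff's bound gives $\mathbb P(\mathcal F_i\cap\mathcal F_j)\le M^{-2AI(x)+o(1)}$.

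The variance of the number of events that occur is thus negligible compared with its squared mean, and w.h.p. some $\mathcal F_i$ occurs. On that event, $G(R^i)\ge x^2\nu(R^i)\ge2\kappa\log M$. ∎

### C. Proofs of the main results

**Proof of Theorem 3.1.** We prove the lower bounds for $G_T^*$, so that $G_T^*$ has the same limits as $\Delta_T$.

*Shared variables.* Apply Lemma B.5(ii) to the regimes of Lemma A.4(i), with $n=As(1-\zeta)\log T$. W.h.p. this gives $G_T^*\ge(2-o(1))\kappa s(1-\zeta)\log T$. Let $\zeta\downarrow0$ and $\kappa\uparrow\tau^2$. If $\tau<\infty$, the upper bound follows from Lemma A.3 with $\delta=1/T$ and Lemma B.2.

*No shared variables, lower bound.* Apply Lemma B.5(ii) to the second family in Lemma A.4(ii), with $n=A(d-1)\log\log T$. This gives the constant $2(d-1)\tau^2$ and settles the case $\tau=\infty$. If $\tau<\infty$, all moments are finite, and Lemma B.5(i) applied to the first family gives the constant $2d\sigma^2$.

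*No shared variables, upper bound.* Let $\tau<\infty$. The cover in Lemma A.2(ii) has $O(\log^dT)$ quadruples. Put $v_-=1/(T\log^dT)$ and $v_+=(\log T)/T$.

Only $O\{(\log T)^{d-1}\log\log T\}$ quadruples contain an envelope with volume in $[v_-,v_+]$. Indeed, this condition confines one nonempty sum of the $d$ dyadic exponents to an interval of length $O(\log\log T)$. For the $\gamma$ covered by these quadruples, Lemma B.2 gives
$$\sup G(\gamma)\le(2+o_p(1))(d-1)\tau^2\log\log T .$$

Every dyadic box of volume below $v_-$ lies in one of the $O(\log^{d-1}T)$ dyadic boxes with volume in $[v_-,2v_-)$. Their union has volume $o(1/T)$, so w.h.p. it contains no observation.

In each remaining quadruple we may therefore discard the envelopes of volume below $v_-$. The others are filled by their regimes and have $n(E)\ge c\log T$. W.h.p. $\Omega(E)$ holds for all of them. Apply Lemma B.3 with $\xi=\varepsilon$, $r=2d+4$ and $x^2=(2+2\eta)d\sigma^2\log\log T$. The failure probability is $o(\log^{-d}T)$ for each quadruple. A union bound, followed by $\eta\downarrow0$, completes the proof. ∎

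**Proof of Theorem 3.2.** *Necessity.* By Lemma A.4(iii) and the independence of the errors from the design,
$$\mathbb P(G_T^*>x)\ge c\big[1-\{1-\mathbb P(\varepsilon^2>x)\}^{cN_T}\big].$$
Suppose that $\mathbb P(\Delta_T>AN_T^{2/q})\to0$ for some $A>0$. Then $N_T\,\mathbb P(\varepsilon^2>2AN_T^{2/q})\to0$. Since $N_{T+1}/N_T\to1$, this implies (3.1).

*Sufficiency for $s\ge1$.* Put $y=\eta T^{1/q}$. By (3.1), w.h.p. no error exceeds $y$ in modulus. Lemma B.4 with $a=1/(2q)$ gives $\Delta_T\le A^2\eta^2T^{2/q}$ w.h.p., and $\eta>0$ is arbitrary.

*Sufficiency for $s=0$.* Fix $\eta>0$ and put $\lambda=\eta N_T^{2/q}$. Assign every regime to a box as in Lemma A.2(i), and let $G^*(E)$ be the largest $G(R)$ among the regimes assigned to $E$. It suffices to show that $\sum_E\mathbb P(G^*(E)>\lambda)\to0$.

Put $n_j=T2^{-j}\ge1$. For each $j$, at most $CN_T\le C\lambda^{q/2}$ boxes have volume $2^{-j}$. When $n_j>D$, they are filled by their regimes. When $n_j\le D$, redefine $\Omega(E)$ to be empty. In both cases $\mathbb P(\Omega(E)^c)\le Ce^{-cn_j}$.

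First consider $\Omega(E)^c$. By (3.1), the function $\omega(x)=\sup_{z\ge x}z^{q/2}\,\mathbb P(\varepsilon^2>z)$ is bounded and tends to zero. Given the design, with $\nu=\nu(E)\ge1$,
$$\mathbb P(G^*(E)>\lambda)\le\nu\,\mathbb P(\varepsilon^2>\lambda/\nu)\le\lambda^{-q/2}\nu^{2+q/2}\big\{\omega(\sqrt\lambda)+\omega(0)/\sqrt\lambda\big\}.$$
The last step treats $\nu\le\sqrt\lambda$ and $\nu>\sqrt\lambda$ separately. The Cauchy–Schwarz inequality gives $\mathbb E[\nu^{2+q/2};\Omega(E)^c]\le Cn_j^{2+q/2}e^{-cn_j}$, whose sum over $j$ is bounded. The total contribution of the events $\Omega(E)^c$ is therefore $o(1)$.

On $\Omega(E)$, truncate the errors at $y_j=\sqrt{n_j\lambda}$ and center them. The centering changes $\langle u,\varepsilon\rangle$ by at most $C\sigma^2\sqrt{n_j}/y_j=o(1)$. Apply Lemma B.3 with $x=\sqrt\lambda/2$ and $r=q+2$, and add the probability that the truncation changes an error in $E$. Given the design, this yields
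$$\mathbb P(G^*(E)>\lambda)\le e^{-c\lambda}+Cn_j\,\mathbb E\min\{1,|\varepsilon/y_j|^r\}.$$
Since $\lambda$ is a multiple of a positive power of $\log T$, the exponential terms sum to $o(1)$ over the $O(\log^dT)$ boxes.

For the other terms, put $U=\varepsilon^2/\lambda$. Summing geometric series gives
$$\sum_jn_j\min\{1,(U/n_j)^{r/2}\}\le C\min(U,U^{r/2}).$$
It remains to check that $\mathbb E\min(U,U^{r/2})=o(\lambda^{-q/2})$. For $q=2$, this follows from $\mathbb E\varepsilon^2<\infty$ and dominated convergence. For $q>2$, the expectation is at most
$$C\lambda^{-q/2}\int_0^\infty\min(x^{r/2-1},1)\,x^{-q/2}\,\omega(\lambda x)\,dx,$$
and the integral tends to zero by dominated convergence. ∎

**Proof of Theorem 3.3.** Consider the $s$ observations with the largest squared errors. Their indices are independent of the design. Almost surely, a hyperplane $w_1=a_1+\sum_{j=2}^sa_jw_j$ in the shared variables passes through them and through no other observation. A sufficiently thin slab around it is a regime containing only these observations. Since $s\le p$, their regressor vectors are almost surely linearly independent, so they are fitted exactly. Hence $G_T^*\ge\sum_{j\le s}\varepsilon_{(j)}^2$.

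For the upper bound, fix $\eta>0$ and let $J=\{t:|\varepsilon_t|>\eta a_T\}$. Write $\varepsilon=\varepsilon'+\xi$, where $\varepsilon'$ is the part supported on $J$. Then $\#J=O_p(1)$ and $\|\varepsilon'\|_1=O_p(a_T)$. By Lemma B.4, w.h.p. all projections of $\xi$ have length at most $A\eta a_T$, with $A$ independent of $\eta$.

Take the $1/T$-cover of Lemma A.3, of size at most $L=CT^s\log^CT$. Define large and small envelopes as in the proof of Lemma B.2. Given the errors, the probability that the small envelopes of some quadruple together contain $s+1$ observations indexed by $J$ is at most
$$L\,(\#J)^{s+1}\big(4\log^2L/T\big)^{s+1}\xrightarrow{p}0 .$$
So w.h.p., for every $\gamma$, the regimes with small envelopes contribute at most $\sum_{j\le s}\varepsilon_{(j)}^2$ to the squared projection of $\varepsilon'$. By Lemma B.1, those with large envelopes contribute at most $C\|\varepsilon'\|_1^2/\log^2L=o_p(a_T^2)$. Therefore
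$$\max_\gamma\sqrt{G(\gamma)}\le\Big(\sum_{j\le s}\varepsilon_{(j)}^2\Big)^{1/2}+A\eta a_T+o_p(a_T).$$
Letting $\eta\downarrow0$ proves the expansion. The limit law is the classical Poisson limit for the upper order statistics of a regularly varying sample. ∎

**Proof of Theorem 4.1 and Corollary 4.1.** Apart from ties, $\widehat K=1$ exactly when
$$S_T(1)-S_T(K)\le S_T(1)\{1-e^{-(K-1)\lambda_T/T}\},\qquad K=2,3,4.$$
Since $\lambda_T=o(T)$, the right side is $(1+o_p(1))(K-1)\sigma^2\lambda_T$. For both rules, the left side is at most $\Delta_T$, with equality at $K=4$. For the exhaustive rule, fitting one regime against the union of the other three also gives $S_T(1)-S_T(2)\ge G_T^*-G(Q)$.

Part (i) now follows from Theorem 3.1 and its version for $G_T^*$. Part (ii) follows from Theorem 3.2. For the corollary, take $q=2d-2$ when $s=0$, and note that $c^*/3\ge2s/3>1$ when $s\ge2$. ∎

**Proof of Theorem 4.2.** Counts of regimes differ from their means by $O_p(\sqrt T)=o_p(T^b)$ uniformly. Thus w.h.p. the slabs of Lemma A.4(i) with $n=2T^b$ belong to admissible partitions. Lemma B.5(i), followed by $\zeta\downarrow0$, gives the lower bound, which is attained by a single regime.

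For the upper bound, w.h.p. every regime with at least $T^b$ observations has volume at least $\delta=T^{b-1}/(2c_0)$. Such a regime fills its envelope in the $\delta$-cover of Lemma A.3, which has at most $T^{s(1-b)+o(1)}$ quadruples. W.h.p. $\Omega(E)$ holds for all envelopes with $n(E)\ge T^b/2$.

Truncate and center the errors at $T^{1/4}$, as in the proof of Lemma B.5(i). Apply Lemma B.3 to every subcollection of these envelopes within each quadruple, with
$$x^2=(2+2\eta)\,s(1-b)\,\sigma^2\log T .$$
The exponential terms sum to $o(1)$. Each remaining term is at most $CT^{b-r(b/2-1/4)}$, so these also sum to $o(1)$ when $r$ is large. Letting $\eta\downarrow0$ proves the limit. The statements on selection follow as in the proof of Theorem 4.1. ∎

## References

[1] Alexander, K. S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields* **75** 379–423.

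[2] Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51** 2402–2425.

[3] Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

[4] Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** 33–45.

[5] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

[6] Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** 143–155.

[7] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

[8] Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360** 6677–6693. arXiv:math/0608687.

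[9] Kabluchko, Z. (2011). Extremes of the standardized Gaussian noise. *Stochastic Process. Appl.* **121** 515–533.

[10] Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.* **124** 2824–2867.

[11] Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2021). Factor-driven two-regime regression. *Ann. Statist.* **49** 1656–1678.

[12] Liu, J., Wu, S. and Zidek, J. V. (1997). On segmented multivariate regression. *Statist. Sinica* **7** 497–525.

[13] Mikosch, T. and Račkauskas, A. (2010). The limit distribution of the maximum increment of a random walk with regularly varying jump size distribution. *Bernoulli* **16** 1016–1038.

[14] Shao, Q.-M. (1995). On a conjecture of Révész. *Proc. Amer. Math. Soc.* **123** 575–582.

[15] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

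[16] Yan, H. and Chen, S. X. (2024). Statistical inference for four-regime segmented regression models. arXiv:2410.04384.

[17] Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.* **6** 181–189.

[18] Yu, P. and Fan, X. (2021). Threshold regression with a threshold boundary. *J. Bus. Econom. Statist.* **39** 953–971.
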